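# Universality and Inapproximability of the Learning Coefficient of the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoyagi found the learning coefficient of the restricted Boltzmann machine in several special cases and left open its value at general nonzero true weights. We show that this problem contains the real log canonical threshold of every polynomial ideal. Up to regular coordinates, each such ideal is the Kullback ideal of a fully connected machine at some true parameter, and five weight values suffice for all integer polynomials. We also determine every parameter that represents a distribution in a certain family: these parameters correspond to contingency tables with fixed margins. As a consequence, it is NP-hard to approximate the global learning coefficient within any constant factor smaller than 2.

**2020 Mathematics Subject Classifications:** 62F15, 14B05, 32S10, 68Q17

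**Key Words and Phrases:** Learning coefficient, real log canonical threshold, restricted Boltzmann machine, universality, contingency table

## 1. Introduction

In a regular model with $d$ parameters, the expected Bayesian generalization error after $n$ samples is asymptotic to $d/(2n)$. With hidden variables, $d/2$ has to be replaced by the learning coefficient, which is the real log canonical threshold of the Kullback function [19]. A long series of papers has therefore computed this threshold for one architecture after another. The answers typically depend on the sizes of the layers and on a few ranks or zero patterns.

For the restricted Boltzmann machine with $M$ visible and $N$ hidden units, upper bounds were given in [20] and a simplified model was treated in [1]. Aoyagi [2] identified the ideal that governs the threshold. She obtained the value $M/2+MN/4$ at zero weights when $M>N$, and also solved the cases $M=2$ and $N=1$, the latter being close to the work of Rusakov and Geiger [16]. She left open the case of general nonzero weights, and proposed general Boltzmann machines as the next target.

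We determine how complicated the remaining cases are. Locally, every real algebraic singularity occurs (Theorem 1). So the restricted machine already contains the local problem for general Boltzmann machines, and for all other algebraic models. Globally, the parameters representing one distribution can be as complicated as the set of multiway tables with given margins (Theorem 2). It is then NP-hard to decide whether the learning coefficient is close to the regular value $d/2$ or at most about $d/4$, which is Aoyagi's value to first order (Theorem 3). All three results hold with $M>N$.

The dimension of the machine is always the expected one [4, 15], so these phenomena are invisible to a dimension count. Recent work on learning coefficients includes upper bounds for three-layer networks [9] and an exact algorithm for two parameters [17].

Theorem 1 is a universality theorem in the sense of Mnëv [13] and Vakil [18], and we borrow the strategy of encoding arithmetic by small configurations. For neural networks, Bertschinger et al. [3] proved a universality result in which the equations are encoded in a training set. Here no training set is available: the loss is the population divergence from a distribution in the model. The last step of Theorem 3 follows the ideas of [5, 8] on encoding integer programs in table margins. Earlier hardness results for this machine, such as [12], concern evaluation and sampling.

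Section 2 fixes the definitions, Section 3 states the results, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2. Local and global learning coefficients

Let $p(x|w)$ be a positive distribution on a finite set, analytic in $w\in\mathbb R^d$, and let $q(x)=p(x|w^*)$ be the true distribution. Put

$$K(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)},\qquad W_0=K^{-1}(0).$$

For a nonzero analytic germ $g\ge0$ vanishing at $w$, let $-\lambda_w(g)$ be the largest pole of $\int_U g^z$, where $U$ is a small neighborhood of $w$. Let $\theta_w(g)$ be its order.

The *local learning coefficient* at $w\in W_0$ is $\lambda_w=\lambda_w(K)$, with order $\theta_w=\theta_w(K)$; see [2, Definition 1] and [10]. The *global learning coefficient* is

$$\lambda=\inf_{w\in W_0}\lambda_w .$$

If the prior is smooth, compactly supported and positive on $W_0$, the expected generalization error is $\lambda/n+o(1/n)$ [19]. For a prior concentrated near $w$, the same holds with $\lambda_w$.

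We use two standard properties [11, 19].

**(P1)** If $g_1\le Cg_2$, then $\lambda_w(g_1)\le\lambda_w(g_2)$. Germs that are comparable in both directions have the same $\lambda$ and $\theta$. In particular, these invariants of $\sum f_i^2$ depend only on the ideal $\langle f_i\rangle$.

**(P2)** For a sum of germs in disjoint sets of variables, both $\lambda$ and $\theta-1$ are additive.

## 3. Restricted Boltzmann machine

Let $w=(a,b,c)\in\mathbb R^d$, where $d=MN+M+N$. For $x\in\{0,1\}^M$ put

$$\ell_j(x)=\sum_{i=1}^M a_{ij}x_i+c_j,\qquad F_w(x)=b\cdot x+\sum_{j=1}^N\sigma(\ell_j(x)),\qquad \sigma(z)=\log(1+e^z).$$

The restricted Boltzmann machine is the model $p(x|w)\propto\exp F_w(x)$. It is always fully connected: a weight whose true value is zero is still a free parameter.

A *relabelling* is a composite of permutations of the hidden units and flips $(\ell_j,b)\mapsto(-\ell_j,\,b+a_{\cdot j})$. Relabellings preserve the distribution.

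**Definition 1.** The *Kullback ideal* $I_{w^*}$ is the ideal of analytic germs at $w^*$ generated by the coordinates of $F_w-F_{w^*}$ in the space of functions on $\{0,1\}^M$ modulo constants.

Near $w^*$, the function $K$ is comparable to the sum of squares of these generators [2, Section 3 and Theorem 3].

Below, a *circuit* computes polynomials from the variables by the operations $+,-,\times$. Its size counts inputs, gates and outputs.

**Theorem 1.** *Let $f_1,\dots,f_R\in\mathbb R[t_1,\dots,t_H]$ be nonzero polynomials vanishing at $0$. There is an even number $N$ such that, for every $M\ge3N$, the machine has a parameter $w^*$ and analytic coordinates $(t,u)$ centered at $w^*$ with*

$$I_{w^*}=\langle f_1(t),\dots,f_R(t),\,u_1,\dots,u_{d-H}\rangle .$$

*Consequently*

$$\lambda_{w^*}=\frac{d-H}{2}+\lambda_0\Big(\sum f_i^2\Big),\qquad \theta_{w^*}=\theta_0\Big(\sum f_i^2\Big).$$

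*Each visible or hidden unit has at most six nonzero true weights. If the $f_i$ have integer coefficients and are given by a circuit of size $L$, then $N=O(L)$, the construction takes time polynomial in $L$ and $M$, and*

$$a^*_{ij}\in\{0,\pm\log4,\pm\log9\},\qquad b^*=0,\qquad c_j^*=-\tfrac12\sum_i a^*_{ij}.\tag{1}$$

**Corollary 1.** *Among true parameters of the form (1), the following hold.*

1. *Every rational number modulo $\mathbb Z$ occurs as $\lambda_{w^*}$, together with any prescribed order $\theta_{w^*}\ge1$.*
2. *The denominator of $\lambda_{w^*}$ can be exponentially large in $N$, even when $w^*$ is isolated in $W_0$.*
3. *Computing $\lambda_{w^*}$ is NP-hard.*

Both statements are proved in Appendix A.1.

**Remark 1.** Suppose that the probabilities of a model are positive and are rational functions of some analytic coordinates. Its Kullback function is locally comparable to $\sum_x(p(x|w)-q(x))^2$, and hence to a sum of squares of polynomials. Examples are Boltzmann machines on arbitrary graphs, deep belief networks, and naive Bayesian networks with any number of classes at interior parameters.

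By Theorem 1, each local learning coefficient of such a model equals one of a restricted Boltzmann machine minus an explicit element of $\frac12\mathbb Z$. The restricted machine is itself such a model, in the coordinates $e^w$. Thus the quotients by its Kullback ideals are exactly the rings $\mathbb R\{t\}/\langle f_1,\dots,f_R\rangle$ with polynomial $f_i$ vanishing at $0$.

We turn to the global coefficient, which requires control of all of $W_0$.

**Definition 2.** Let $A_{i,0},A_{i,1}$ $(1\le i\le k)$ be disjoint finite alphabets. A *cell* is a sequence of $k$ pairs $\xi=((\xi_{i,0},\xi_{i,1}))_{i\le k}$ with $\xi_{i,s}\in A_{i,s}$. For $x\in\{0,1\}^k$ put

$$\xi[x]=(\xi_{1,x_1},\dots,\xi_{k,x_k}).$$

A *table* $T$ is a finite multiset of cells. Its *margins* are the $2^k$ multisets $\{\xi[x]:\xi\in T\}$. We write $T\sim T'$ if all margins agree, and call $T$ *rigid* if $T'\sim T$ implies $T'=T$.

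The *margin vector* of a cell $\xi$ is the indicator vector of $\{\xi[x]:x\in\{0,1\}^k\}$. Let $\rho(T)$ be the rank of the margin vectors of the cells of $T$, and let $D(T)$ be the number of distinct cells.

For $k=1$, a table is a nonnegative integer matrix, and its margins are the row and column sums.

Fix $\delta>0$. Enumerate all letters, and give the $\nu$th letter the value $\omega=3^{-\nu}\delta$. Let $M=k+m$, and write a visible state as $(x,y)\in\{0,1\}^k\times\{0,1\}^m$, with $|y|=\sum y_i$. A table $T$ of size $N$ defines a parameter $w(T)$ with $b=0$ and with one hidden unit for each $\xi\in T$:

$$\ell_\xi(x,y)=\alpha_\xi(x)+\delta|y|,\qquad \alpha_\xi(x)=\sum_{i=1}^k\omega(\xi_{i,x_i}).\tag{2}$$

**Theorem 2.** *Let $m\ge4N+2$ and $w^*=w(T)$. Then $W_0$ consists exactly of the relabellings of the parameters $w(T')$ with $T'\sim T$. For each such $T'$,*

$$\frac{(m-1)\rho(T')}{2}\le\lambda_{w(T')}\le\frac{d+M+(M+1)D(T')}{4}.\tag{3}$$

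The proof is given in Appendix A.2.

The problem *exact cover by 3-sets* asks whether a given family of 3-element sets contains a partition of its ground set. It is NP-complete [7].

**Theorem 3.** *Fix $0<\varepsilon<1/8$. From an instance of exact cover by 3-sets one can construct, in polynomial time, a machine with $M=5N$ and a rational true parameter $w^*$ with the following properties. The set $W_0$ is a finite subset of $[-\frac12,\frac12]^d$, and $\lambda_{w^*}\ge(\frac12-\varepsilon)d$. Moreover:*

**Case 1.** *If there is no exact cover, then $W_0$ consists of the relabellings of $w^*$, and $\lambda\ge(\frac12-\varepsilon)d$.*

**Case 2.** *If there is an exact cover, then $\lambda\le(\frac14+\varepsilon)d$.*

*Hence, unless $\mathrm P=\mathrm{NP}$, for no constant $C<2$ does a polynomial-time algorithm return, from the true parameter, a number in $[\lambda,C\lambda]$.*

The proof is given in Appendix A.3.

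**Remark 2.** The same proof works with $M=N^s$ for any fixed integer $s\ge2$. Since $W_0$ lies in a fixed cube, the result applies to every smooth compactly supported prior that is positive on $[-1,1]^d$. Case 2 also shows, unconditionally, that the local coefficient at the true parameter can be almost twice the global one.

## 4. Discussion

For one hidden unit, the coefficient in [2] depends only on $M$ and on the number of nonzero weights. Theorem 1 shows that an extension to all true parameters would compute the threshold of every polynomial ideal. This remains so for integer polynomials even if the weights are sparse and restricted to five values. Theorem 3 gives a second obstruction of a different kind. Even when $W_0$ is finite, its most singular point can encode the solution of an NP-complete problem.

These are worst-case statements about special true distributions. They do not exclude formulas at generic points of submodels, which are what the singular BIC uses [6]. The weights in Theorem 3 are small, so we make no claim about the sample size at which the asymptotic regime begins.

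Theorem 1 has a constructive use as well. Any polynomial singularity with a known threshold yields a standard statistical model with a known local coefficient, on which estimators such as that of [10] can be tested.

Theorem 1 is local, and we have not proved that its parameter $w^*$ minimizes $\lambda_w$ over $W_0$. Whether every singularity also occurs at a global minimizer remains open.

## A. Appendix

### A.1. The proof of Theorem 1.

#### A.1.1. Step 1. A normal form for equations.

An *elementary system* in variables $(t_v)_{v\in V}$ is a finite list of functions

$$E_e=\sum_v\epsilon_{ev}\log(1+\gamma_{ev}t_v),\qquad \epsilon_{ev}=\pm1,\quad\gamma_{ev}>0,\tag{4}$$

where each sum runs over one, two or three distinct variables. We call the $E_e$ its equations, and allow repetitions in the list.

**Lemma 1.** *There is an elementary system, with every variable in exactly four equations, whose ideal at $0$ is $\langle f_1(t),\dots,f_R(t),u\rangle$ in suitable analytic coordinates $(t,u)$. For a circuit of size $L$, one can take $|V|=O(L)$ and $\gamma_{ev}\in\{9/16,16/9\}$.*

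*Proof.* Put $\kappa=256/81$ and

$$t*t'=(1+t)(1+t')-1,\qquad t\oslash t'=\frac{1+t}{1+t'}-1 .$$

Up to a unit factor, each of the relations

$$z=0,\qquad z=t,\qquad z=\kappa^{\pm1}t,\qquad z=t*t',\qquad z=t\oslash t'$$

has the form (4) with $\gamma\in\{1,\kappa\}$. If two arguments coincide, we first copy one of them.

Call any composite of these operations a *term*. An equality between two terms can be imposed by adding auxiliary variables, each defined by its equation as an analytic function of earlier ones.

We have $t'*\big(\kappa(t\oslash t')\big)=\kappa t+(1-\kappa)t'$. Hence $\mu(t,t')=t+(1-\kappa)t'$ is a term. The equality $\mu(0,z)=\mu(\mu(0,t),t')$ reads $(1-\kappa)(z-t-t')=0$. So we can impose $z=t+t'$. We can then also impose $z=t-t'$ and $z=tt'=(t*t')-t-t'$, each at bounded cost. For real coefficients we also use $z=\gamma t$ with arbitrary $\gamma>0$, which has the form (4) up to a unit.

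Follow a computation of the $f_i$, and set its outputs equal to zero. The resulting ideal is generated by the $f_i(t)$ and by one function $z-g_z(t)$ for each added variable $z$. These functions are the coordinates $u$.

It remains to adjust the numbers of occurrences. By adjoining copies and repeating equations, make every variable occur at least twice. Replace a variable that occurs $n$ times by $n$ copies, one for each occurrence, and link the copies cyclically by $n$ equalities. Then list every equation other than these links twice. Each variable now occurs four times, and the ideal has only gained further coordinates $u$.

Finally, substitute $\frac9{16}t_v$ for each $t_v$. This turns $\{1,\kappa\}$ into $\{9/16,16/9\}$. Q.E.D.

#### A.1.2. Step 2. Stars and wires.

Use spins $s_i=2x_i-1$, and regard $h_j=\ell_j/2$ as an affine function of $s$. Up to an affine function, $F_w$ equals $\sum_j\log\cosh h_j$.

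A *perturbation* is a choice of affine functions $\dot h_j$. Its first-order effect on this sum is

$$G=\sum_j\tau_j\dot h_j,\qquad \tau_j=\tanh h_j .$$

All true $h_j$ below are linear in $s$, so the $\tau_j$ are odd. The odd part of $G$ therefore comes exactly from the constant terms of the $\dot h_j$.

Define $\alpha_1,\alpha_2$ by $e^{2\alpha_1}=2$ and $e^{2\alpha_2}=3$. A *star* is a pair of hidden units

$$h_j=\alpha_jp\quad(j=1,2),\qquad p=s_0+s_1+\dots+s_4 .$$

**Lemma 2.** *A star has the following properties.*

1. *No nontrivial linear combination of $\tau_1,\tau_2$ is affine.*
2. *The perturbations in the spins $s_0,\dots,s_4$ with $G\in\operatorname{span}\{1,s_i,s_0s_i\}$ form a space of dimension at most one.*
3. *There is an analytic curve of pairs $(h_1,h_2)$ through the star, with parameter $y$, along which $\sum_j\log\cosh h_j$ changes by $y\,s_0(s_1+\dots+s_4)$ plus a constant.*

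*Proof.* The values of $\tau_1$ and $\tau_2$ at $p=1,3,5$ are

$$\left(\tfrac13,\tfrac79,\tfrac{31}{33}\right),\qquad\left(\tfrac12,\tfrac{13}{14},\tfrac{121}{122}\right).$$

They span the plane $853X_1-1176X_3+671X_5=0$. This plane contains none of

$$(1,3,5),\qquad(0,0,1),\qquad(1,\tfrac13,\tfrac15).\tag{5}$$

An odd symmetric affine function is a multiple of $p$. So the first vector in (5) gives assertion 1.

In assertion 2, the constant terms of the $\dot h_j$ vanish by assertion 1. Write $\dot h_j=\sum_i u_{ij}s_i$ and $G=g+s_0\sum_{i\ge1}g_is_i$. Subtract from $G$ its image under the exchange of $s_1$ and $s_2$, and set $s_1=-s_2$. This gives

$$\sum_j(u_{1j}-u_{2j})\tanh\big(\alpha_j(s_0+s_3+s_4)\big)=(g_1-g_2)s_0 .$$

The left side is symmetric in $s_0,s_3,s_4$, so both sides vanish. The second vector in (5) now gives $u_{1j}=u_{2j}$. By symmetry, $u_{1j}=\dots=u_{4j}$ and $g_1=\dots=g_4$.

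Suppose also that $g_1=0$. Exchanging $s_0$ and $s_1$ shows in the same way that $\dot h_j=u_jp$. Then $p\sum u_j\tau_j$ is constant, and the third vector in (5) gives $u_j=0$. Hence $g_1$ determines the perturbation, which proves assertion 2.

For assertion 3, consider the four-parameter family $h_j=\alpha'_js_0+\alpha''_j(s_1+\dots+s_4)$. The function $\sum\log\cosh h_j$ is even, and symmetric in $s_1,\dots,s_4$. Modulo constants, such functions have the basis $s_0e_1,s_0e_3,e_2,e_4$, where the $e_i$ are the elementary symmetric polynomials in $s_1,\dots,s_4$.

We have just shown that the differential of this map between four-dimensional spaces is injective. By the inverse function theorem, the preimage of the line in direction $s_0e_1$ is the required curve. Q.E.D.

A *wire* is one hidden unit

$$h=\alpha(s_1+s_2)+\beta(s_3+\epsilon s_4),\qquad \alpha=\alpha_1,\quad\beta>0,\quad\epsilon=\pm1 .$$

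Put $\gamma=\sinh^22\beta$.

**Lemma 3.** *A wire has the following properties.*

1. *The coefficient of $s_1s_2s_3$ in $\tau$ is nonzero.*
2. *The perturbations in the spins $s_1,\dots,s_4$ with $G\in\operatorname{span}\{1,s_i,s_1s_2,s_3s_4\}$ form a space of dimension at most one.*
3. *There is an analytic curve through the wire, with parameter $t$, along which $\log\cosh h$ changes by a constant plus*
$$\psi(t)\,s_1s_2-\tfrac{\epsilon}{4}\log(1+\gamma t)\,s_3s_4 .$$
*Here $\psi(0)=0$, $\psi'(0)\ne0$, and $\psi$ is independent of $\beta$ and $\epsilon$.*

*Proof.* Replacing $s_4$ by $\epsilon s_4$, we may take $\epsilon=1$. The coefficient in assertion 1 is

$$\frac{\tanh(2\beta+2\alpha)+\tanh(2\beta-2\alpha)-2\tanh2\beta}{8}
=\frac{\sinh4\beta}{4}\left(\frac1{\cosh4\beta+\cosh4\alpha}-\frac1{\cosh4\beta+1}\right),$$

which is negative.

In assertion 2, the constant term of $\dot h$ therefore vanishes. Thus $\dot h=\sum u_is_i$, and $G$ depends only on $s_1s_2$ and $s_3s_4$. Comparing the states $(1,-1,1,1)$ and $(-1,1,1,1)$ gives $u_1=u_2$. Likewise $u_3=u_4$. Comparing $(1,1,1,1)$ and $(1,1,-1,-1)$ gives the further nontrivial equation

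$$(u_1+u_3)\tanh(2\alpha+2\beta)=(u_1-u_3)\tanh(2\alpha-2\beta).$$

For assertion 3, the addition formula gives

$$\begin{aligned}\log\cosh h={}&\frac{1+s_1s_2}{2}\log\cosh2\alpha+\frac{1+s_3s_4}{2}\log\cosh2\beta\\&+\log\Big(1+\tfrac14\tanh2\alpha\,\tanh2\beta\,(s_1+s_2)(s_3+s_4)\Big).\end{aligned}$$

Vary $\alpha$ and $\beta$ so that $\tanh^22\beta$ is multiplied by $1-t$ and $\tanh^22\alpha$ is divided by $1-t$. The last summand does not change. Since $\log\cosh=-\frac12\log(1-\tanh^2)$, the first two change as stated, with

$$\psi(t)=-\frac14\log\Big(1-\frac9{16}\,\frac{t}{1-t}\Big).$$

Q.E.D.

#### A.1.3. Step 3. The full machine.

Take the system of Lemma 1 and build the true parameter as follows.

- For each variable $v$, take five visible units $v_0,\dots,v_4$ and a star on them.
- For each equation $e$, take two visible units $e',e''$.
- If $e$ is the $i$th of the four equations containing $v$, take the wire
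$$\alpha_1(s_{v_0}+s_{v_i})+\beta_{ev}(s_{e'}+\epsilon_{ev}s_{e''}),\qquad\sinh^22\beta_{ev}=\gamma_{ev}.$$

Then $N=6|V|$. There are at most $4|V|$ equations, so at most $13|V|<3N$ visible units are used. All remaining weights and all visible biases are zero. No unit has more than six nonzero weights.

The values $\gamma=9/16$ and $16/9$ give $\beta=\alpha_1$ and $\alpha_2$. A spin weight $\alpha$ corresponds to $a_{ij}=4\alpha$. Hence (1) holds in the integer case.

Let $J_S$ be the coefficient of $s_S=\prod_{i\in S}s_i$ in $F_w-F_{w^*}$. The $J_S$ with $S\neq\emptyset$ generate $I_{w^*}$. Those with $|S|=1$ can replace $b$ as coordinates, and the others do not involve $b$. So we work in the space of $(a,c)$, with $|S|\ge2$.

Call the stars and wires *blocks*, and call the pairs $\{v_0,v_i\}$ and $\{e',e''\}$ *ports*. The *support* of a block is the set of visible units on which it is defined. Two different supports meet in a port or in at most one unit.

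Let $Y$ be the product of the curves of Lemmas 2 and 3 over all blocks. It is a submanifold with coordinates $y_v$ and $t_{ev}$. Every $J_S$ for which $S$ is not a port vanishes on $Y$.

*Claim. These $J_S$ generate the ideal of $Y$.*

It suffices to show that the common kernel of their differentials has dimension at most $\dim Y$, which is the number of blocks. Take a perturbation in that kernel. Then $G$ is a combination of $1$, the $s_i$, and port monomials. Let $u_{ij}$ be the coefficient of $s_i$ in $\dot h_j$.

We first show that $u_{ij}=0$ when $i$ lies outside the support $S$ of the block $B$ containing $j$. For $Q\subset S$, the block $B$ contributes to the coefficient of $s_{Q\cup\{i\}}$ in $G$ exactly the coefficient of $s_Q$ in

$$\phi=\sum_{j\in B}u_{ij}\tau_j .$$

A monomial contributed by any block has at most one unit outside the support of that block. So another block can contribute to $s_{Q\cup\{i\}}$ only if its support contains at least $|Q|-1$ elements of $Q$.

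If $B$ is the star of $v$, take $Q=S$ and $Q=\{v_1,v_2,v_3\}$. No other block contributes in either case. The odd symmetric function $\phi$ thus has no terms of degree five or three. Lemma 2(1) gives $u_{ij}=0$.

If $B$ is a wire with support $\{v_0,v_l,e',e''\}$, take $Q=\{v_0,v_l,e'\}$. The only other support meeting $Q$ twice is that of the star of $v$. By the previous paragraph, the contribution of this star does not involve $s_{e'}$. Lemma 3(1) gives $u_{ij}=0$.

Each block now contributes a function on its own support. A set of at least two units that is not a port lies in at most one support. Therefore each block separately satisfies the hypothesis of Lemma 2(2) or Lemma 3(2), and accounts for at most one dimension. This proves the claim.

On $Y$, the remaining generators are the port coefficients

$$y_v+\psi(t_{ev})\qquad\text{and}\qquad-\frac14\sum_v\epsilon_{ev}\log(1+\gamma_{ev}t_{ev}).$$

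Use $t_v=\psi^{-1}(-y_v)$ as a coordinate in place of $y_v$. The generators of the first kind are unit multiples of the coordinates $t_{ev}-t_v$. Modulo these, the generators of the second kind are $-E_e/4$.

Lemma 1 now gives the asserted form of $I_{w^*}$. The formulas for $\lambda_{w^*}$ and $\theta_{w^*}$ follow from (P1) and (P2). Q.E.D.

#### A.1.4. The proof of Corollary 1.

For positive integers $p,q,\theta$, the ideal

$$\langle t_1^q,\dots,t_{p-1}^q,\,(t_p\cdots t_{p+\theta-1})^q\rangle$$

has threshold $p/(2q)$ and order $\theta$. Increasing $M$ by one increases $d$ by the odd number $N+1$, so we can make $(d-H)/2$ an integer. This proves assertion 1.

For assertion 2, take $f=t^{2^k}$. It has a circuit of size $O(k)$ and threshold $2^{-k-1}$.

For assertion 3, let $\mathcal S$ be an instance of exact cover and put $n=|\mathcal S|+1$. In the variables $t_0$, $(t_v)_{v\in\mathcal S}$ and $z\in\mathbb R^{2n}$, take the quadratic forms

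$$t_v(t_v-t_0),\qquad t_0\Big(\sum_{v\ni i}t_v-t_0\Big),\qquad \|z\|^2-t_0^2,$$

where $i$ runs over the ground set. Without an exact cover, their only common real zero is $0$, so the threshold is $3n/4$. With an exact cover, the zero set contains manifolds of codimension $n$ arbitrarily near $0$, so the threshold is at most $n/2$. Now apply Theorem 1. Q.E.D.

### A.2. The proof of Theorem 2.

The following convexity lemma is in the spirit of the zonotope arguments in [14].

**Lemma 4.** *Let $\Phi:\mathbb R^N\to\mathbb R$ be strictly convex, and let $v_1,\dots,v_n$ be nonzero vectors. If $\varphi(s)=\Phi(z+\sum s_iv_i)$ agrees on $\{0,1\}^n$ with an affine function $A$, then $n\le N$.*

*Proof.* By convexity, $\varphi\le A$ on $[0,1]^n$. The inequality is strict away from the vertices, because $\varphi$ is strictly convex in each coordinate.

If $n>N$, choose $\mu\ne0$ with $\sum\mu_iv_i=0$. Choose its sign so that $A$ does not increase in direction $\mu$. There is a vertex $s$ such that $s+\eta\mu$ lies in the cube, and is not a vertex, for small $\eta>0$. But

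$$\varphi(s+\eta\mu)=\varphi(s)=A(s)\ge A(s+\eta\mu),$$

which is a contradiction. Q.E.D.

If $T'\sim T$, then $F_{w(T')}=F_{w(T)}$ by (2). Conversely, let $w$ be any parameter for which $F_w-F_{w(T)}$ is constant.

#### A.2.1. Step 1. Most rows of weights are equal.

Let $a_i\in\mathbb R^N$ be the row of weights of the unit $y_i$. Choose a maximal family of disjoint pairs $\{i,i'\}$ with $a_i\ne a_{i'}$. On each pair put $(y_i,y_{i'})=(s,1-s)$, with a separate variable $s$ for each pair. Set all other visible units to zero.

On these states $F_{w(T)}$ is constant. Lemma 4, applied to $\Phi(z)=\sum\sigma(z_j)$ and the vectors $a_i-a_{i'}$, shows that there are at most $N$ pairs.

The unpaired $y$-units form a set $U$ with $|U|\ge2N+2$. By maximality they all have the same row $v$. After flipping hidden units, we may assume that all $v_j\ge0$. Comparing the states with a single $1$ in $U$ shows that these units also have a common bias $\beta$.

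#### A.2.2. Step 2. The common row is determined.

Fix a state $z=(x,y')$ of the visible units outside $U$. Let $g_j(z)$ be the value of $\ell_j$ when all units in $U$ are zero. If $n$ units of $U$ equal one, then

$$e^{\beta n+b\cdot z}\prod_{j=1}^N\big(1+e^{v_jn+g_j(z)}\big)=C\prod_{\xi\in T}\big(1+e^{\delta n+\delta|y'|+\alpha_\xi(x)}\big).\tag{6}$$

Here $C$ is independent of $n$ and $z$, and (6) holds for $0\le n\le2N+2$.

We use the classical uniqueness argument for positive moment sequences. After expansion, each side is the $n$th moment of a positive measure with finitely many atoms. On the right, the atoms are $1,e^\delta,\dots,e^{N\delta}$.

Integrating $\prod_{i=0}^N(X-e^{i\delta})^2$ shows that the left measure is supported on the same set. By the Vandermonde determinant, the two measures coincide. In particular, (6) holds for all real $n$.

The smallest atom gives $\beta=0$. Each $e^{v_j}$ is an atom, so $v_j=n_j\delta$ with an integer $n_j\ge0$. The largest atom gives $\sum n_j=N$.

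Now (6) is an identity of polynomials in $Z=e^{\delta n}$. All roots on the right are real, whereas a factor on the left with $n_j\ge2$ has a nonreal root. Hence every $n_j$ equals one. Comparing constant terms gives $b=0$. Comparing roots gives the equality of multisets

$$\{g_j(z)-\delta|y'|:1\le j\le N\}=\{\alpha_\xi(x):\xi\in T\}\qquad\text{for all }z.\tag{7}$$

#### A.2.3. Step 3. Each hidden unit comes from a cell.

The numbers $3^{-\nu}$ satisfy no nontrivial finite linear relation with integer coefficients in $[-2,2]$. Fix $j$. By (7), there is a unique expansion over the letters $l$,

$$g_j(z)-\delta|y'|=\sum_l\chi_l(z)\,\omega(l),\qquad\chi_l(z)\in\{0,1\}.$$

It uses one letter from each $A_{i,x_i}$ and no other letters.

The left side is affine in $z$, so its mixed second differences vanish. The mixed second differences of the $\chi_l$ are integers in $[-2,2]$, so they vanish too. Hence every $\chi_l$ is affine.

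For $l\in A_{i,s}$, the function $\chi_l$ vanishes on the facet $x_i\neq s$. It is therefore either zero or the indicator of $x_i=s$. It follows that $g_j-\delta|y'|=\alpha_{\xi'_j}$ for some cell $\xi'_j$. Thus $w=w(T')$ with $T'=\{\xi'_j\}$, and (7) says that $T'\sim T$.

#### A.2.4. Step 4. The bounds (3).

Let $r$ be the rank of the differential of $w\mapsto F_w$, modulo constants, at $w(T')$. Choose local coordinates $(u,u')$ centered there, with $u$ consisting of $r$ generators of the Kullback ideal. Modulo $u$, all other generators vanish to second order. So

$$C_1\|u\|^2\le K\le C_2(\|u\|^2+\|u'\|^4).$$

By (P1) and (P2),

$$\frac r2\le\lambda_{w(T')}\le\frac{d+r}{4}.$$

Equal hidden units have equal partial derivatives. Hence $r\le M+(M+1)D(T')$.

For the lower bound, choose cells $\xi_1,\dots,\xi_\rho$ of $T'$ with independent margin vectors, where $\rho=\rho(T')$. Perturb the $y$-weights of the corresponding units by vectors $u_j\in\mathbb R^m$ with coordinate sum zero. Suppose that

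$$\sum_j\sigma'\big(\alpha_{\xi_j}(x)+\delta|y|\big)\,u_j\cdot y$$

is constant. Exchanging $y_i=1$ with $y_{i'}=0$ gives

$$\sum_j(u_{ji}-u_{ji'})\,\frac{e^{\delta n}}{e^{\delta n}+e^{-\alpha_{\xi_j}(x)}}=0\qquad(1\le n\le m-1).$$

There are at most $N\le m-1$ distinct values $\alpha_{\xi_j}(x)$. By the Cauchy determinant, the coefficients attached to each value sum to zero. That value determines $\xi_j[x]$, so we obtain a linear relation among the chosen margin vectors.

Hence $u_{ji}=u_{ji'}$ for all $i,i'$, and every $u_j$ is zero. This proves $r\ge(m-1)\rho$. Q.E.D.

### A.3. The proof of Theorem 3.

When the same set of symbols is used for several alphabets, we take disjoint copies. The product of two tables consists of all concatenations of their cells. Margins and margin vectors of a product are tensor products of those of the factors.

#### A.3.1. Step 1. A table for exact cover.

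Identify the ground set with $\mathbb Z/n$, where $n=3h$. Enlarge the given family to a family $V$ by adding $h$ auxiliary members: the whole ground set $v_*$, and $h-1$ labelled empty sets.

Call a subfamily a *solution* if it has $h$ members and covers each point exactly once. The auxiliary members form the only solution containing $v_*$. The other solutions are precisely the exact covers.

For $v\in V$ and $i,c\in\mathbb Z/n$, let $u_i(v)=(i,\mathbf 1_{i\in v})$. Define the cell, with two pairs,

$$\eta(v,i,c)=\Big(\big(v,\ u_i(v)\big),\ \big((v,i),\ c\big)\Big).$$

For a subfamily with indicator $s$, let

$$T_s=\{\eta(v,i,i+s_v):v\in V,\ i\in\mathbb Z/n\}.$$

Write $T_0$ for the table of the auxiliary solution, and $t=n|V|$ for its size.

*The tables equivalent to $T_0$ are exactly the $T_s$ with $s$ a solution.* To see this, take an equivalent table.

- The two margins involving the letter $(v,i)$ force it to consist of one cell $\eta(v,i,c_{vi})$ for each $(v,i)$.
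- The margin $(u,c)$ forces $c_{vi}\in\{i,i+1\}$.
- The margin $(v,c)$ forces $i\mapsto c_{vi}$ to be a permutation. Hence $c_{vi}=i+s_v$ for some $s_v\in\{0,1\}$.

For a table of this form, equality of the margin $(u,c)$ says that, for each $i$, one chosen member contains $i$ and $h-1$ do not. The other three margins do not depend on $s$. This proves the assertion.

Put $\eta_0=\eta(v_*,0,0)$, which is not in $T_0$. If there is no exact cover, $T_0$ is rigid. If there is one, $T_0$ is equivalent to a table containing $\eta_0$.

#### A.3.2. Step 2. A table that can collapse.

Take a cycle of even length $r\ge4$, with vertices and edges numbered consecutively by $\mathbb Z/r$. For an edge $e$ and a color $c\in\{0,1\}$, define

$$g(e,c)=\big((\text{even end of }e,\ \text{odd end of }e),\ (e,c)\big).$$

Let $G$ be the table of all $2r$ such cells. Let $B$ consist of the $r$ cells $g(e,\,e\bmod2)$. Let $P$ be $G$ without the two cells on the edge $0$.

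In $G$, each edge occurs twice, and each vertex sees each color twice. The same is true of $2B$, which is $B$ with doubled multiplicities. Therefore, for the $L$-fold products,

$$G^L\sim2^LB^L.\tag{8}$$

The margin vectors of $P$ are independent. Indeed, for each color, the vertex–color margins form the incidence matrix of a path. Hence the margin vectors of $P^L$ are independent.

A table equivalent to $P^L$ uses only cells of $P^L$, since in each factor the vertex–edge margins exclude the edge $0$ and determine the ends of every other edge. Together with independence, this shows that $P^L$ is rigid.

Put $\mathcal K=G^L\setminus P^L$. Then $|\mathcal K|\le (L/r)(2r)^L$.

#### A.3.3. Step 3. Joining the two tables.

Add a last pair of alphabets, both copies of $\mathcal K\cup\{0\}$, so that $k=2L+3$. Writing multisets as sums, define

$$T=\sum_{\xi\in P^L}\big(\xi,\eta_0,(0,0)\big)+\sum_{\kappa\in\mathcal K}\Big[\big(\kappa,\eta_0,(\kappa,0)\big)+\sum_{\eta\in T_0}\big(\kappa,\eta,(0,\kappa)\big)\Big].\tag{9}$$

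Its size and rank satisfy

$$N=|P^L|+(t+1)|\mathcal K|=(2r)^L+t|\mathcal K|,\qquad\rho(T)\ge|P^L|.$$

*Suppose that there is no exact cover.* Let $T'\sim T$ and $\kappa\in\mathcal K$. Consider the cells of $T'$ whose last pair ends in $\kappa$. By the margins with $x_k=1$, deleting their last pair gives a table equivalent to $\{\kappa\}\times T_0$. That table is rigid. In particular, none of these cells has middle part $\eta_0$.

By the margins with $x_k=0$, exactly one cell of $T'$ has a last pair beginning with $\kappa$. Its first two parts are $(\kappa,\eta_0)$. By the previous paragraph, applied to every element of $\mathcal K$, its last pair must end in $0$. Consequently the cells whose last pair ends in $\kappa$ have last pair $(0,\kappa)$.

So $T'$ contains all the bracketed terms of (9). Its remaining part is equivalent to the first sum, which is rigid by Step 2. Hence $T'=T$.

*Suppose that there is an exact cover.* In each bracket, replace $T_0$ by an equivalent table containing $\eta_0$. Then use the exchange

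$$\big(\kappa,\eta_0,(\kappa,0)\big)+\big(\kappa,\eta_0,(0,\kappa)\big)\ \sim\ \big(\kappa,\eta_0,(0,0)\big)+\big(\kappa,\eta_0,(\kappa,\kappa)\big).$$

The table now consists of $G^L\times\{(\eta_0,(0,0))\}$ and $t|\mathcal K|$ further cells. Applying (8), we obtain $T'\sim T$ with

$$D(T')\le r^L+t|\mathcal K| .$$

#### A.3.4. Step 4. The estimates.

Choose a constant $L$ with $2^{-L}\le\varepsilon$, and an even $r\ge L(t+1)/\varepsilon$. Then $(t+1)|\mathcal K|\le\varepsilon N$ and $r^L\le\varepsilon N$. Hence $\rho(T)\ge(1-\varepsilon)N$. When an exact cover exists, we also have $D(T')\le2\varepsilon N$.

Take $M=5N$, $\delta=1/(2N)$ and $w^*=w(T)$. Since $N\ge k+2$, we have $m=M-k\ge4N+2$, and Theorem 2 applies. So $W_0$ is finite. At its points, the weights and hidden biases have absolute value at most $\delta$, and the visible biases have absolute value at most $N\delta=1/2$.

We have $d=MN(1+O(1/N))$, and $k$ is constant. Therefore (3) gives

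$$\lambda_{w^*}\ge\frac{(M-k-1)(1-\varepsilon)N}{2}=\Big(\frac12-\frac\varepsilon2-O(1/N)\Big)d .$$

Without an exact cover, $T$ is rigid. So $W_0$ consists of the relabellings of $w^*$, and $\lambda=\lambda_{w^*}$. With an exact cover,

$$\lambda\le\lambda_{w(T')}\le\frac{d+M+2\varepsilon N(M+1)}{4}=\Big(\frac14+\frac\varepsilon2+O(1/N)\Big)d .$$

The error terms are below $\varepsilon/2$ once $r$ exceeds a constant depending only on $\varepsilon$. We may thus take $r=O(t)$, which gives $N=O(t^L)$. There are polynomially many letters, so the rational numbers in (2) have polynomial length, and the construction takes polynomial time.

Finally, given $C<2$, choose $\varepsilon$ with $C(\frac14+\varepsilon)<\frac12-\varepsilon$. A number in $[\lambda,C\lambda]$ then decides whether an exact cover exists. Q.E.D.
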